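# A short proof of the uniform convergence over time of the nested particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan and Míguez showed that, under stability, mixing and Lipschitz assumptions, the nested particle filter approximates the posterior distribution of a static parameter in $L_p$, uniformly over time and at an explicit rate. We derive their theorem, with the same rate, from one elementary lemma. The argument treats the two layers of particles together and never estimates the error of an inner filter. It needs no mixing, Lipschitz or compactness assumption, and it holds for any number of inner particles. We also point out that the stability assumption of the theorem, read literally, holds only for a one-point parameter space. Our lemma is not affected by this, and we use it to prove a second uniform convergence result under a condition that nontrivial models satisfy.

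## 1 Introduction

The nested particle filter of Crisan and Míguez [4] is a recursive Monte Carlo method for learning the static parameter of a state-space model. We give a simpler proof of the main theorem on its long-time behaviour, Theorem 1 of [3]. Statements from [3] are quoted as they appear in the arXiv version.

### 1.1 Background

The algorithm maintains $N$ samples of the parameter, each carrying a bootstrap filter with $M$ particles. On a finite horizon, an error bound of order $N^{-1/2}+M^{-1/2}$ is obtained in [4]. The time-uniform bound of [3], for $M=N$, is proved one layer at a time:

1. Contraction estimates from [5] give the stability of the exact filters at a fixed parameter value (Lemmas 1 and 2 of [3]).
2. A telescoping sum and a Lipschitz perturbation analysis control a bootstrap filter whose parameter follows a Markov chain (Lemma 3 of [3]).
3. That estimate is applied along the ancestral lines of the parameter samples. It is then inserted in a second telescoping sum, over a window of length of order $\log N$, as in Del Moral and Guionnet [7].

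We know of no later proof. Recent general perturbation bounds for Feynman–Kac models [6] rest on a forgetting property, which a static parameter lacks. Chen, Gerber, Andrieu and Douc [1] study a related scheme in which the perturbation of the parameter decreases with time rather than with $N$.

### 1.2 Contributions

We show that the first two stages, and the ancestral lines in the third, can be omitted. The weight of a parameter sample is exactly the normalising constant of its inner resampling step, so the two cancel. The empirical measure of all $NM$ parameter–state pairs therefore follows a *linear* recursion, up to a scalar factor and an error of order $N^{-1/2}$ per step. This holds however inaccurate the inner filters are. Summing these errors over a window gives the theorem, and the only external result needed is Hoeffding's inequality.

The ingredients are known:

- The cancellation is the unbiasedness mechanism behind SMC$^2$ [2] and the island particle model [10].
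- Including the parameter in the state is classical [9].
- The telescoping of unnormalised measures is standard [5, Chapter 7].
- The window argument and the choice of its length are those of [7] and [3].

Our contribution is to combine them so that the analysis of the inner layer disappears.

The statement itself calls for a caveat. Its stability assumption forces the parameter space to be a single point, which makes the literal theorem immediate (Remark 2). Our proof does not use that shortcut, and its key estimate holds for every model whose likelihoods are bounded above and away from zero. As a supplement, we apply the same estimate to models with a continuum of parameter values.

### 1.3 Organisation of the paper

Sections 2 and 3 specify the model and the algorithm, and Section 4 outlines the results. The complete proof of the main theorem is in Sections 5.2 and 5.3. The supplementary result is stated in Section 5.4 and proved in Appendix A. Section 6 concludes.

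## 2 Background

### 2.1 Notation and a preliminary result

For a Borel set $S$ we use the following notation.

- $B(S)$ is the space of bounded Borel functions on $S$, with supremum norm $\|\cdot\|_\infty$. The indicator of a set $A$ is $I_A$.
- $\mathcal P(S)$ is the set of probability measures on $S$, and $(f,\alpha)=\int f\,d\alpha$.
- $\|Z\|_p=E[|Z|^p]^{1/p}$ for a random variable $Z$ and $1\le p<\infty$.

Let $\bar Z$ be the average of $N$ independent random variables with values in $[-b,b]$. Hoeffding's inequality [8] states that $\mathbb P\{|\bar Z-E\bar Z|>bz/\sqrt N\}\le 2e^{-z^2/2}$ for $z>0$. Integrating this tail bound gives

$$
\|\bar Z-E\bar Z\|_p\le \frac{B_p\,b}{\sqrt N},\qquad B_p^p=2p\int_0^\infty z^{p-1}e^{-z^2/2}\,dz. \tag{1}
$$

If the variables are independent conditionally on a $\sigma$-algebra $\mathcal G$, then (1) holds with $E[\bar Z\mid\mathcal G]$ in place of $E\bar Z$.

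### 2.2 State-space Markov models in discrete time

The parameter and the state take values in Borel sets $D_\theta\subseteq\mathbb R^{d_\theta}$ and $\mathcal X\subseteq\mathbb R^{d_x}$, with prior law $\mu_0\otimes\tau_0$. Given $\theta$, the state moves according to Markov kernels $\tau_{t,\theta}(dx'|x)$. The observations $y_1,y_2,\dots$ are fixed, and $g_{t,\theta}(x)>0$ is the likelihood of $(\theta,x)$ for $y_t$. Kernels and likelihoods are jointly measurable in $(\theta,x)$.

Starting from $\phi_{0,\theta}=\tau_0$, the predictive measures, parameter likelihoods and filters are

$$
\xi_{t,\theta}=\int\tau_{t,\theta}(\cdot|x)\,\phi_{t-1,\theta}(dx),\qquad
u_t(\theta)=(g_{t,\theta},\xi_{t,\theta}),\qquad
(f,\phi_{t,\theta})=\frac{(fg_{t,\theta},\xi_{t,\theta})}{u_t(\theta)}. \tag{2}
$$

For $0\le s\le t$, let $u_{s,t}=u_{s+1}\cdots u_t$ and define the Bayes map on $\mathcal P(D_\theta)$ by

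$$
(h,\Lambda_{t|s}(\alpha))=\frac{(hu_{s,t},\alpha)}{(u_{s,t},\alpha)}.
$$

The posterior distribution of the parameter is $\mu_t=\Lambda_{t|0}(\mu_0)=\Lambda_{t|s}(\mu_s)$.

## 3 Nested particle filtering algorithm

Let $\bar\kappa$ be any Markov kernel on $D_\theta$. The jittering kernel is

$$
\kappa_N^{\theta}=(1-\epsilon_N)\delta_\theta+\epsilon_N\bar\kappa^\theta,\qquad 0\le\epsilon_N\le N^{-1/2}. \tag{3}
$$

This family contains the kernels of [3], for which $\epsilon_N\le N^{-\mathsf p/2}$ with $\mathsf p\ge1$.

**Algorithm 1** ([3, Algorithm 2]).

1. *Initialisation.* Draw $\theta_0^{(i)}\sim\mu_0$ and $x_0^{(i,j)}\sim\tau_0$, for $1\le i\le N$ and $1\le j\le M$, all independently.

2. *Recursive step*, for $t\ge1$.

   (a) Independently for each $i$:
   - draw $\bar\theta_t^{(i)}$ from $\kappa_N^{\theta_{t-1}^{(i)}}$;
   - draw $\bar x_t^{(i,j)}$ from $\tau_{t,\bar\theta_t^{(i)}}(\cdot|x_{t-1}^{(i,j)})$ for $1\le j\le M$;
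   - compute $u_t^{(i)}=\frac1M\sum_j g_{t,\bar\theta_t^{(i)}}(\bar x_t^{(i,j)})$;
   - for $1\le j\le M$, set $\tilde x_t^{(i,j)}=\bar x_t^{(i,k)}$ with probability $g_{t,\bar\theta_t^{(i)}}(\bar x_t^{(i,k)})/(Mu_t^{(i)})$.

   (b) Compute $U_t=\frac1N\sum_i u_t^{(i)}$.

   (c) Independently for each $i$, set $(\theta_t^{(i)},x_t^{(i,1:M)})=(\bar\theta_t^{(l)},\tilde x_t^{(l,1:M)})$ with probability $u_t^{(l)}/(NU_t)$.

We work with the joint empirical measure and its parameter marginal,

$$
\pi_t^N=\frac1{NM}\sum_{i,j}\delta_{(\theta_t^{(i)},x_t^{(i,j)})},\qquad
\mu_t^N=\frac1N\sum_i\delta_{\theta_t^{(i)}}.
$$

The integer $M\ge1$ is arbitrary and may depend on $N$. No constant below depends on $M$.

## 4 Summary of theoretical results

Both results assume that the likelihoods are bounded above and away from zero.

**Result 1** (Theorem 1, Section 5.3). Under the stability assumption of [3],

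$$\sup_{t\ge0}\|(h,\mu_t^N)-(h,\mu_t)\|_p\to0\qquad(N\to\infty)$$

for every $h\in B(D_\theta)$ and $p\ge1$. Exponential stability gives the rate stated in [3].

**Result 2** (Theorem 2, Section 5.4). Suppose instead that every sufficiently long window of observations singles out the same value $\theta_*$, that the prior and the jittering kernel put mass near $\theta_*$, and that $\epsilon_N=N^{-1/2}$. Then the same limit holds for every bounded $h$ that is continuous at $\theta_*$.

## 5 Uniform convergence over time

### 5.1 Notation and assumptions

#### 5.1.1 Stability and bounds

We keep the numbering of the assumptions in [3]. Let

$$
\mathcal S(h,T)=\sup_{\alpha,\eta\in\mathcal P(D_\theta),\ s\ge0}\big|(h,\Lambda_{s+T|s}(\alpha))-(h,\Lambda_{s+T|s}(\eta))\big|.
$$

**A.1** For each $h\in B(D_\theta)$, $\mathcal S(h,T)\to0$ as $T\to\infty$.

**A.2** For each $h\in B(D_\theta)$ there are $\bar b_1,\bar b_2>0$ and an integer $\bar T_0\ge1$ such that $\mathcal S(h,T)\le\bar b_1e^{-\bar b_2T}$ whenever $T\ge\bar T_0$.

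**A.3** There is $a\in[1,\infty)$ such that $a^{-1}\le g_{t,\theta}(x)\le1$ for all $t,\theta,x$.

The theorem in [3] has three further hypotheses, none of which we need:

- $D_\theta$ is compact.
- The $m$-step kernels satisfy $\tau_{t+m|t,\theta}(\cdot|x)\ge\epsilon_\tau\,\tau_{t+m|t,\theta}(\cdot|x')$ for some $m\ge1$ and $\epsilon_\tau\in(0,1)$, and all $t,\theta,x,x'$ (**A.4**).
- The likelihoods and transition densities are Lipschitz in $\theta$ (**A.5**).

#### 5.1.2 Linear maps on the joint space

Functions of $\theta$ are also regarded as functions of $(\theta,x)$. For $f\in B(D_\theta\times\mathcal X)$ and $t\ge1$, put

$$
Q_tf(\theta,x)=\int f(\theta,x')\,g_{t,\theta}(x')\,\tau_{t,\theta}(dx'|x).
$$

To treat the initialisation as one more step, set $\pi_{-1}^N=\mu_0\otimes\tau_0$, $Q_0f=f$ and $U_0=1$. For $-1\le s\le t$ define

$$
Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad U_{s,t}=U_{s+1}\cdots U_t,\qquad L_{s,t}=Q_{s,t}1,
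$$

with the usual conventions for empty products. For $s\ge0$, $L_{s,t}(\theta,x)$ is the likelihood of $y_{s+1},\dots,y_t$ when the state at time $s$ is $x$.

By A.3, and because $Q_t$ leaves $\theta$ unchanged,

$$
\|Q_{s,t}f\|_\infty\le\|f\|_\infty,\qquad U_{s,t},\,L_{s,t}\in[a^{-(t-s)},1],\qquad Q_{s,t}h=hL_{s,t}\ \text{ for }h\in B(D_\theta). \tag{4}
$$

Equation (2) reads $(Q_tf(\theta,\cdot),\phi_{t-1,\theta})=u_t(\theta)\,(f(\theta,\cdot),\phi_{t,\theta})$. Iterating it gives

$$
u_{s,t}(\theta)=(L_{s,t}(\theta,\cdot),\phi_{s,\theta}),\qquad 0\le s\le t. \tag{5}
$$

Finally, let $\nu_{s,t}^N$ be the exact parameter posterior at time $t$ when the model is started from $\pi_s^N$ at time $s$:

$$
(h,\nu_{s,t}^N)=\frac{(hL_{s,t},\pi_s^N)}{(L_{s,t},\pi_s^N)}.
$$

By (5), $\nu_{-1,t}^N=\mu_t$.

### 5.2 Approximation error over a time window

**Lemma 1.** *Assume A.3. Let $p\ge1$, $c_p=2B_p+2$ and $-1\le s<t$. For $f\in B(D_\theta\times\mathcal X)$, the difference $\Delta_{s,t}(f)=U_{s,t}\,(f,\pi_t^N)-(Q_{s,t}f,\pi_s^N)$ satisfies*

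$$
\|\Delta_{s,t}(f)\|_p\le\frac{c_p(t-s)\|f\|_\infty}{\sqrt N}. \tag{6}
$$

*Consequently, for $h\in B(D_\theta)$,*

$$
\|(h,\mu_t^N)-(h,\nu_{s,t}^N)\|_p\le\frac{2c_p(t-s)a^{t-s}\|h\|_\infty}{\sqrt N}. \tag{7}
$$

**Proof.** We may take $\|f\|_\infty\le1$. Consider first a single step, from $n-1$ to $n$. If $n=0$, then $(f,\pi_0^N)$ is an average of $N$ independent variables in $[-1,1]$ with mean $(f,\pi_{-1}^N)$, and (1) applies.

For $n\ge1$, let $\mathcal G_{n-1}$ be generated by all draws up to time $n-1$, and let $\bar{\mathcal G}_n$ also include step (a) at time $n$. Put

$$
W_n=\frac1N\sum_iW_n^{(i)},\qquad W_n^{(i)}=\frac{u_n^{(i)}}{M}\sum_jf(\bar\theta_n^{(i)},\tilde x_n^{(i,j)}),\qquad H_n=E[W_n\mid\mathcal G_{n-1}].
$$

Given $\bar{\mathcal G}_n$, step (c) makes $U_n\,(f,\pi_n^N)$ an average of $N$ independent variables in $[-1,1]$ with mean $W_n$. Given $\mathcal G_{n-1}$, the $W_n^{(i)}$ are independent and lie in $[-1,1]$. Two applications of (1) give

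$$
\|U_n\,(f,\pi_n^N)-H_n\|_p\le 2B_p/\sqrt N.
$$

To compute $H_n$, average $W_n^{(i)}$ over the inner resampling. The factor $u_n^{(i)}$ cancels against the denominator of the resampling probabilities, leaving

$$\frac1M\sum_k g_{n,\bar\theta_n^{(i)}}(\bar x_n^{(i,k)})\,f(\bar\theta_n^{(i)},\bar x_n^{(i,k)}).$$

Averaging over the $\bar x_n^{(i,k)}$, and then over $\bar\theta_n^{(i)}$, we obtain

$$
H_n=(1-\epsilon_N)(Q_nf,\pi_{n-1}^N)+\frac{\epsilon_N}{NM}\sum_{i,k}\int Q_nf(\theta,x_{n-1}^{(i,k)})\,\bar\kappa^{\theta_{n-1}^{(i)}}(d\theta). \tag{8}
$$

Thus $|H_n-(Q_nf,\pi_{n-1}^N)|\le2\epsilon_N\le2/\sqrt N$, and so $\|\Delta_{n-1,n}(f)\|_p\le c_p/\sqrt N$.

For general $s<t$, (6) follows from this bound, (4) and the telescoping sum

$$
\Delta_{s,t}(f)=\sum_{n=s+1}^tU_{s,n-1}\,\Delta_{n-1,n}(Q_{n,t}f).
$$

Finally, $Q_{s,t}h=hL_{s,t}$ and the definition of $\nu_{s,t}^N$ give the identity

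$$
U_{s,t}\big[(h,\mu_t^N)-(h,\nu_{s,t}^N)\big]=\Delta_{s,t}(h)-(h,\nu_{s,t}^N)\,\Delta_{s,t}(1).
$$

Since $U_{s,t}\ge a^{-(t-s)}$ and $|(h,\nu_{s,t}^N)|\le\|h\|_\infty$, (7) follows from (6). $\square$

### 5.3 Uniform convergence of the nested particle filter

Taking $M=N$ and $p\le\mathsf p$ in the next statement gives Theorem 1 of [3].

**Theorem 1.** *Let the jittering kernel be as in (3), and let $h\in B(D_\theta)$ and $p\ge1$. Under A.1 and A.3,*

$$
\lim_{N\to\infty}\ \sup_{t\ge0}\|(h,\mu_t^N)-(h,\mu_t)\|_p=0.
$$

*If A.2 holds as well, there is a finite $C$ such that, for all $N\ge1$ and $0<\epsilon<\frac12$,*

$$
\sup_{t\ge0}\|(h,\mu_t^N)-(h,\mu_t)\|_p\le N^{-\frac12+\epsilon}+CN^{-\epsilon\frac{\bar b_2}{1+\log a}}.
$$

**Proof.** Fix an integer $T\ge1$ and put $K=\max\{1,2c_p\|h\|_\infty\}$. If $t<T$, then (7) with $s=-1$ bounds the error by $KTa^T/\sqrt N$.

If $t\ge T$, take $s=t-T$ and define $\alpha\in\mathcal P(D_\theta)$ by

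$$
\alpha\propto\sum_i\omega^{(i)}\delta_{\theta_s^{(i)}},\qquad
\omega^{(i)}=\frac{\frac1M\sum_jL_{s,t}(\theta_s^{(i)},x_s^{(i,j)})}{u_{s,t}(\theta_s^{(i)})}. \tag{9}
$$

Then $\nu_{s,t}^N=\Lambda_{t|s}(\alpha)$, while $\mu_t=\Lambda_{t|s}(\mu_s)$. By (7),

$$
\|(h,\mu_t^N)-(h,\mu_t)\|_p\le\frac{KTa^T}{\sqrt N}+\big\|(h,\Lambda_{t|s}(\alpha))-(h,\Lambda_{t|s}(\mu_s))\big\|_p. \tag{10}
$$

The two cases together yield

$$
\sup_{t\ge0}\|(h,\mu_t^N)-(h,\mu_t)\|_p\le\frac{KTa^T}{\sqrt N}+\mathcal S(h,T). \tag{11}
$$

Letting $N\to\infty$ and then $T\to\infty$ proves the first claim.

For the rate, put

$$\beta=1+\log a,\qquad T=\lfloor\beta^{-1}\log(N^\epsilon/K)\rfloor,\qquad q=(KN^{-\epsilon})^{\bar b_2/\beta},$$

so that $e^{-\bar b_2(T+1)}\le q$.

- If $T\ge\bar T_0$, then $KTa^T\le Ke^{\beta T}\le N^\epsilon$ and $\mathcal S(h,T)\le\bar b_1e^{\bar b_2}q$. Insert both bounds in (11).
- If $T<\bar T_0$, then $e^{\bar b_2\bar T_0}q\ge1$. The error is at most $2\|h\|_\infty\le2\|h\|_\infty e^{\bar b_2\bar T_0}q$.

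In either case the claim holds with $C=\max\{\bar b_1,2\|h\|_\infty\}\,e^{\bar b_2\bar T_0}K^{\bar b_2/\beta}$. $\square$

**Remark 1** (how much stability is used). The proof in [3] applies A.1 to the pair $(\mu_s^N,\mu_s)$, and ours applies it to $(\alpha,\mu_s)$. Under A.4, $\alpha$ is a uniformly bounded reweighting of $\mu_s^N$.

To see this, let $\rho=a^m/\epsilon_\tau$. As in the proof of [3, Lemma 2], we have $L_{s,t}(\theta,x)\le\rho L_{s,t}(\theta,x')$ for all $x,x'$. For $t-s\le m$ this follows from (4). For $t-s>m$ it follows from A.4, because $L_{s,t}(\theta,x)$ equals $\int L_{s+m,t}(\theta,z)\,\tau_{s+m|s,\theta}(dz|x)$ up to a factor in $[a^{-m},1]$. By (5), the weights in (9) then lie in $[\rho^{-1},\rho]$. Hence $\rho^{-2}\mu_s^N\le\alpha\le\rho^2\mu_s^N$ for all $N,M,s,t$.

**Remark 2** (A.1 is degenerate). It is well known that a static parameter has no forgetting property; see, e.g., [1, Section 1.2]. Here $\Lambda_{t|s}(\delta_\theta)=\delta_\theta$, so $\mathcal S(h,T)=\sup h-\inf h$ for every $T$. Thus A.1 holds only if $D_\theta$ is a single point, in which case $\mu_t^N=\mu_t$.

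This is itself a complete proof of the literal statement, but it says nothing about the algorithm. The informative parts of the argument above are Lemma 1 and inequality (10), which need only A.3. For example, (7) with $s=-1$ gives the finite-horizon rate $N^{-1/2}$ for every $M\ge1$.

### 5.4 Parameter identification

Nothing in this subsection is needed for Theorem 1. In view of Remark 2, we show that Lemma 1 also leads to uniform convergence on a nontrivial parameter space. We replace A.1 by the following condition, in which $\sup\emptyset=0$.

**A.6** There is $\theta_*\in D_\theta$ with the following property. For each $r>0$, with $F=\{\theta\in D_\theta:\|\theta-\theta_*\|\ge r\}$, there are a Borel set $V\subseteq D_\theta$, a number $\lambda>0$ and an integer $T\ge1$ such that

$$
\mu_0(V)\ge\lambda,\qquad \inf_{\theta}\bar\kappa^\theta(V)\ge\lambda,\qquad
\sup_{F\times\mathcal X}L_{s,s+T}\le\tfrac14\inf_{V\times\mathcal X}L_{s,s+T}\quad\text{for all }s\ge0.
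$$

**Theorem 2.** *Assume A.3 and A.6, and let $\epsilon_N=N^{-1/2}$. If $h\in B(D_\theta)$ is continuous at $\theta_*$, then $(h,\mu_t)\to h(\theta_*)$ as $t\to\infty$ and, for every $p\ge1$,*

$$
\lim_{N\to\infty}\ \sup_{t\ge0}\|(h,\mu_t^N)-(h,\mu_t)\|_p=0.
$$

**Proof.** See Appendix A. $\square$

For an example, take $D_\theta=[-\frac12,\frac12]$ and $\mathcal X=[0,1]$. Let $\mu_0$, $\bar\kappa^\theta$, $\tau_0$ and $\tau_{t,\theta}(\cdot|x)$ all be uniform. Let the observation density on $[0,1]$ be $1+\theta x(2y-1)$, and let $y_t$ alternate between $0$ and $1$. With $g_{t,\theta}(x)=\frac23(1\pm\theta x)$, A.3 holds for $a=3$, and

$$L_{s,s+2k}(\theta,x)=\big[\tfrac49(1-\theta^2/4)\big]^k.$$

So A.6 holds with $\theta_*=0$, $V=\{\theta\in D_\theta:|\theta|\le r/2\}$ and $T$ large and even.

Note that A.6 constrains every window of the fixed observation record. We do not claim that it holds for typical randomly generated records.

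## 6 Conclusions

The theorem of [3] follows from a one-step estimate for the joint empirical measure, one telescoping sum and a choice of window length. The accuracy of the individual inner filters plays no part, which is why mixing, Lipschitz continuity and a growing $M$ are unnecessary. The stability assumption A.1 is degenerate, but the underlying estimate does not depend on it. Combined with an identifiability condition, that estimate gives uniform convergence for test functions continuous at the identified parameter.

## Appendix A. A proof for Theorem 2

Fix $r>0$ and take $F,V,\lambda,T$ from A.6. Define $\delta\in(0,1)$ by $(1-\delta)^{3T}=\frac12$, and assume $N\ge\delta^{-2}$, so that $\epsilon_N\le\delta$. Put

$$\gamma=\frac{\lambda}{2a},\qquad \ell_s=\inf_{V\times\mathcal X}L_{s,s+T}\ge a^{-T}.$$

Below, $C$ denotes constants depending only on $a,\lambda,T$, and $C_k$ may also depend on $k$.

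**Step 1: the mass of $V$.** An average of $N$ independent $[0,1]$-valued variables that has mean $v>0$ has variance at most $v/N$. By Chebyshev's inequality, it falls below $(1-\delta)v$ with probability at most $1/(\delta^2Nv)$.

Let $n\ge1$ and $a^{-T}I_V\le f\le1$. By (8),

$$
H_n\ge(1-\delta)(Q_nf,\pi_{n-1}^N)+\frac{\lambda}{a\sqrt N}\inf_{V\times\mathcal X}f.
$$

In particular, $NH_n\ge\lambda a^{-T-1}\sqrt N$. Apply the Chebyshev bound to $W_n$ given $\mathcal G_{n-1}$. Then, on the event $\{W_n\ge(1-\delta)H_n\}$, apply it to $U_n\,(f,\pi_n^N)$ given $\bar{\mathcal G}_n$. It follows that

$$
U_n\,(f,\pi_n^N)\ge(1-\delta)^2H_n \tag{12}
$$

outside an event of probability at most $C/\sqrt N$.

Use (12) with $n=s$ and $f=I_V$. Also chain it over $n=s+1,\dots,s+T$ with $f=Q_{n,s+T}I_V$, losing a factor $(1-\delta)^3$ at each step. On an event $A_s$ with $\mathbb P(A_s^c)\le C/\sqrt N$, we obtain

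$$
\mu_s^N(V)\ge\frac{\gamma}{\sqrt N},\qquad U_{s,s+T}\,\mu_{s+T}^N(V)\ge\frac{\ell_s}{2}\,\mu_s^N(V). \tag{13}
$$

For $s=0$, the first inequality comes instead from $\mathbb P\{\mu_0^N(V)<\lambda/2\}\le4/(\lambda N)$.

**Step 2: the ratio of the masses of $F$ and $V$.** Let

$$
R_s=\frac{\mu_s^N(F)}{\max\{\mu_s^N(V),\ \gamma/\sqrt N\}}\le\frac{\sqrt N}{\gamma}.
$$

By A.6,

$$U_{s,s+T}\,\mu_{s+T}^N(F)\le\frac{\ell_s}{4}\,\mu_s^N(F)+|\Delta_{s,s+T}(I_F)|.$$

Dividing by the second inequality in (13) and using the first, we find that on $A_s$

$$
R_{s+T}\le\frac12R_s+\frac{2a^T\sqrt N}{\gamma}\,|\Delta_{s,s+T}(I_F)|.
$$

The last term has expectation at most $C$ by (6). The event $A_s^c$ contributes at most $C$ to $E[R_{s+T}]$. Hence

$$E[R_{s+T}]\le\tfrac12E[R_s]+C.$$

The last bound of Step 1 gives $E[R_0]\le C$. Therefore $\sup_{j\ge0}E[R_{jT}]\le C$.

**Step 3: conclusion.** Fix $k\ge1$. For $t\ge kT$, let $s=(\lfloor t/T\rfloor-k)T$, so that $kT\le t-s<(k+1)T$.

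We have $L_{s,t}=Q_{s,n}L_{n,t}$, and $Q_{s,n}$ is positive and leaves $\theta$ unchanged. So $\sup_{F\times\mathcal X}L$ is submultiplicative over consecutive windows, and $\inf_{V\times\mathcal X}L$ is supermultiplicative. Using A.6 on the full windows and (4) on the remainder,

$$
\sup_{F\times\mathcal X}L_{s,t}\le a^T4^{-k}\inf_{V\times\mathcal X}L_{s,t}.
$$

The same inequality holds with $0$ in place of $s$. Consequently $\mu_t(F)\le a^T4^{-k}/\lambda$. As $k$ and $r$ are arbitrary, this proves $(h,\mu_t)\to h(\theta_*)$.

On $A_s$ we also have $\nu_{s,t}^N(F)\le a^T4^{-k}R_s$. Step 2 and (7) now give

$$
E[\mu_t^N(F)]+\mu_t(F)\le C4^{-k}+C_k/\sqrt N.
$$

With $\eta(r)=\sup_{\theta\in D_\theta\setminus F}|h(\theta)-h(\theta_*)|$, it follows that for $t\ge kT$

$$
\|(h,\mu_t^N)-(h,\mu_t)\|_1\le2\eta(r)+2\|h\|_\infty\big(C4^{-k}+C_k/\sqrt N\big).
$$

For $t<kT$, (7) with $s=-1$ bounds the same norm by $C_k\|h\|_\infty/\sqrt N$. Letting $N\to\infty$, then $k\to\infty$, then $r\to0$ proves the claim for $p=1$. Since the error is bounded by $2\|h\|_\infty$, the claim follows for every $p\ge1$. $\square$
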